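# Friend-or-Foe Q-learning without Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Friend-or-foe Q-learning must be told which agents are on its side. This paper gives a Q-learning algorithm that earns the same values without being told, even when foes pose as friends and leak its plans. With $f$ hidden foes, the missing labels add $\tilde O((fT)^{2/3})$ to the regret over $T$ steps. Up to a logarithmic factor, no algorithm does better until $T$ is exponential in $f$. If friends randomize independently, the cost is $\tilde\Theta(\sqrt{fT})$.

## 1. Introduction

An agent that learns among other agents needs to know whom it can rely on. Friend-or-foe Q-learning, or FFQ (Littman, 2001), turns this knowledge into values. The learner and its friends act as one player, its foes act as another, and the resulting zero-sum game is learned by minimax-Q (Littman, 1994). Littman noted a drawback: someone has to supply the labels.

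Later work has mostly kept the sides fixed. Brafman and Tennenholtz (2002) showed how to secure the minimax value of an unknown game. Tian et al. (2021) and Liu et al. (2026) bounded the regret against that value without observing the opponent. When the labels are missing, such a learner can treat everyone as a foe, but it then gives up the help of its friends.

Other work allows uncertainty about the sides. Vu et al. (2006) proposed criteria for groups of learners facing opponents from a target class. Serrino et al. (2019) trained agents for a hidden-role game, and Carminati et al. (2024) computed equilibria when roles are drawn from a known prior. Sun and Wang (2026) studied a security objective for teams under hidden Byzantine attack. The goal here is to match a learner that knows the *true* labels, whatever they are. Trying the labelings one by one achieves this, at a cost exponential in the number of foes.

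Briefly, the difficulty is that a team's optimal plan is usually random and must be kept secret. A foe that is mistaken for a friend can follow every instruction and still ruin the plan by passing its instructions to the other side.

This paper shows that the cost is nevertheless polynomial, and determines it. Ignoring logarithmic factors, the worst-case regret caused by $f\ge2$ hidden foes among $n\gg f$ players is

$$\min\left\{\,T,\ \ (fT)^{2/3},\ \ (n/f)^{\Theta(f)}\sqrt T\,\right\}.$$

The middle term is attained by a procedure that does not know $f$ and solves one FFQ linear program per step. It does not depend on the number of actions. The procedure can be built into Q-learning, so that the game and the labels are learned together with a single Q table. The lower bound holds however the friends communicate.

### 1.1 Definitions

There are $n\ge2$ players with finite action sets $A_1,\dots,A_n$. An unknown set $F$ of $f$ players are *foes*. The others are *friends*, and they share one payoff function. Except in Section 3.3, player 1 is known to be a friend and is called the *learner*.

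A *table* $u$ assigns a payoff to each joint action. For a set $D$ of players, let $A_D$ be their joint actions and $A_{-D}$ those of the rest. The FFQ value of $u$ when $D$ is labeled "foe" is

$$\mathsf{Val}_D(u)=\max_{\mu\in\Pi(A_{-D})}\ \min_{y\in A_D}\ \sum_{x}\mu(x)\,u(x,y), \tag{1}$$

where $\Pi$ denotes the set of probability distributions. Let $\mathsf{Ind}_D(u)$ be the same expression with $\mu$ restricted to product distributions. Littman's $n$-player formula can be read either way, and both are treated here.

Both values are monotone in $u$. Also,

$$D\subseteq F\quad\Longrightarrow\quad \mathsf{Val}_D(u)\ge\mathsf{Val}_F(u)\ \text{ and }\ \mathsf{Ind}_D(u)\ge\mathsf{Ind}_F(u), \tag{2}$$

since a plan against $F$ can be extended by fixed actions for $F\setminus D$.

Play lasts $T\ge2$ steps. In each step, the players may exchange private messages. They then act simultaneously, and everyone observes the joint action. Friends run the prescribed algorithm. Foes behave arbitrarily. They know the game, the algorithm, and the *history*, which includes all messages and coin flips from earlier steps. Before acting, they pool the messages they have received. They do not see the friends' current coins or actions, or current messages between friends.

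It is convenient to separate learning the labels from learning the game. A *procedure* is shown a table $u_t$ with entries in $[0,1]$ at the start of step $t$. The table may depend on the past in any way, and counts as part of the history. The procedure makes a *claim* $v_t\in[0,1]$ and then directs the friends' play. Let $a_t$ be the resulting joint action, and call $v_t-u_t(a_t)$ the *shortfall*.

A procedure is *sound* if, with probability at least $1-3/T$, it has $v_t\ge\mathsf{Val}_F(u_t)$ for all $t$. It has *price* $B$ if its expected total shortfall is at most $B$. Both properties must hold for every behavior of the foes. With the labels in hand, Equation 1 gives a sound procedure of price zero.

Throughout, logarithms are natural, $L=2\log(nT)>2$, and $g_+=\max\{g,0\}$.

### 1.2 Markov Games

A Markov game has a finite state set $S$, rewards in $[0,1]$ with means $R(s,a)$, transition probabilities $P(s,a,s')$, and a discount factor $0\le\gamma<1$. Given the true labels, FFQ converges to the unique solution of

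$$Q^*(s,a)=R(s,a)+\gamma\sum_{s'}P(s,a,s')V^*(s'),\qquad V^*(s)=\mathsf{Val}_F(Q^*(s,\cdot)). \tag{3}$$

Following Liu and Su (2020), the *regret* along a single trajectory is

$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big[(1-\gamma)V^*(s_t)-r_t\big]. \tag{4}$$

A learner that knows both the game and the labels can keep this below $1/(1-\gamma)$. In a known one-state game, a sound procedure of price $B$ has regret at most $B+3$.

Many-player games are usually described compactly. Suppose a known map $\phi$ sorts the pairs $(s,a)$ into $M$ *entries*, and that pairs in the same entry have the same distribution of reward and next state. One can always take $M=|S|\prod_i|A_i|$. If the players share a fixed action set and only the number choosing each action matters, $M$ is polynomial in $n$.

## 2. Guessing the Labels

This section describes the standard approach of optimistic elimination. Take a list of $K$ candidate foe sets that includes $F$. In each step, the learner selects the surviving candidate $D$ with the largest $\mathsf{Val}_D(u_t)$ and claims that value. It draws a plan from the maximizing distribution and privately tells each player outside $D$ its action. A candidate that has been used $k$ times is dropped if its total shortfall exceeds $\sqrt{2kL}$. If none survives, the claim is 0.

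**Proposition 1** *Guessing is sound and has price $3\sqrt{KTL}$.*

**Proof:** When $F$ is selected, the foes' actions are independent of the plan, so the shortfall has nonpositive conditional mean. By Azuma's inequality, $F$ is dropped with probability at most $Te^{-L}\le1/T$. While $F$ survives, every claim is at least $\mathsf{Val}_F(u_t)$. A candidate used $k\ge1$ times contributes at most $\sqrt{2kL}+1\le3\sqrt{kL}$. Summing with the Cauchy–Schwarz inequality gives the price. ■

The list of all sets of at most $f$ players has $K\le(en/f)^f$. The exponential dependence on $f$ arises because a failure rules out only one labeling. A faster method has to blame individual players.

Checking obedience is not enough for this. Consider the *quorum game*, in which many *voters* and one *guesser* each choose a bit. The friends win if at most $k$ voters match the guesser. The foes are the guesser and $k$ of the voters, the *spies*. A learner that knows the labels sends one random bit to all friendly voters and wins at least half the time. A learner that sends the bit to every voter loses every time once the spies report it, although no voter ever disobeys.

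## 3. Tracing Q-learning

The remedy comes from traitor tracing (Boneh & Shaw, 1998; Fiat & Tassa, 2001). Occasionally, the learner gives some players a decoy plan and checks whose instructions affect the other side's success.

The distribution and normalized score used below are due to Tardos (2008). The derivative argument in Proposition 2 is the one behind the interactive fingerprinting codes of Steinke and Ullman (2015). Such codes need an assumption forcing the traitors' output to reflect what they were sent. Here the minimax property takes its place: obedient foes cannot hold the learner below its claim on average without using their instructions. Decoys cost reward, so the learner also has to decide how often to use them.

### 3.1 Tracing the Foes

The procedure runs for $N\le T$ steps, with $N=T$ except in Section 3.3. It keeps a set $D$ of *exposed* players, a *deficit* $G$, and a *suspicion* $W_i$ for each other player. Initially $D=\emptyset$, $G=0$, and $W_i=1$. A friend simply plays the action it is sent. Given the table $u$, the learner proceeds as follows.

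1. Claim $v=\mathsf{Val}_D(u)$. Draw a plan $x$ and a decoy $x'$ independently from a maximizing distribution. Play $x_1$, and send a fixed action to each member of $D$.

2. Let $\epsilon=G_+/N$. With probability $1-\epsilon$, the step is *ordinary*: send $x_i$ to each other unexposed player $i$.

3. Otherwise, the step is a *probe*. Draw $p\in(0,1)$ with density $1/(\pi\sqrt{p(1-p)})$. For each other unexposed player, independently set $b_i=1$ with probability $p$ and $b_i=0$ otherwise. Send $x'_i$ if $b_i=1$ and $x_i$ if $b_i=0$.

4. Observe the joint action $y$ of $D$ and compute $d=v-u(x,y)$. After an ordinary step, add $d$ to $G$. After a probe, update each unexposed player's suspicion by
$$W_i:=W_i\left(1+z_i+\tfrac12z_i^2\right),\qquad z_i=\lambda d\,\frac{p-b_i}{\sqrt{p(1-p)}},\qquad \lambda=(1-\epsilon)\sqrt{L/G}. \tag{5}$$

5. Add to $D$ every player that did not play the action it was sent or that has $W_i\ge e^{2L}$.

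Since $|d|\le1$, the probability $\epsilon$ is always less than 1. Set $\lambda=0$ when $G\le0$, and $z_i=0$ whenever $W_i$ is not updated. The quadratic factor in Equation 5, borrowed from Catoni (2012), handles the unbounded scores.

**Proposition 2** *Condition on the history before a step, and let $G'$ be the deficit after it. Every player has $\mathbb E z_i^2\le L/N$, every friend has $\mathbb E z_i=0$, and*

$$\sum_{i\in F}\mathbb E z_i\ \ge\ \frac{\sqrt{L\,G_+}}{\pi N}\ \mathbb E[G'-G]. \tag{6}$$

**Proof:** If $G\le0$, there is no probe and all three statements are immediate. Assume $G>0$.

Given $p$, the fraction in Equation 5 has mean 0 and variance 1. Hence $\mathbb Ez_i^2\le\epsilon\lambda^2\le L/N$. The foes never see a friend's message, so for a friend $i$ the variables $d$ and $b_i$ are independent given $p$. This gives $\mathbb Ez_i=0$.

Let $U=F\setminus D$, and let $g$ be the mean of $d$ in an ordinary step. For $\beta\in\{0,1\}^U$, let $\chi(\beta)$ be the mean of $d$ in a probe, given $p$ and $b_U=\beta$. It does not depend on $p$, because the foes see only their messages.

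If $\beta$ is all zeros, the plan and the foes' messages have the same joint distribution as in an ordinary step, so $\chi(\beta)=g$. If $\beta$ is all ones, the foes see only the decoy. Then $y$ is independent of $x$, and Equation 1 gives $\chi(\beta)\le0$. When $U$ is empty, both statements apply. Thus the polynomial

$$h(p)=\sum_\beta\chi(\beta)\prod_{i\in U}p^{\beta_i}(1-p)^{1-\beta_i}$$

has $h(0)=g$ and $h(1)\le0$. Differentiating the product gives

$$p(1-p)\,h'(p)=\sum_{i\in U}\mathbb E[\,d\,(b_i-p)\mid\text{probe},p\,].$$

Averaging over the density of $p$,

$$\sum_{i\in F}\mathbb Ez_i=-\frac{\epsilon\lambda}{\pi}\int_0^1h'(p)\,dp\ \ge\ \frac{\epsilon\lambda g}{\pi}.$$

Finally, $\epsilon\lambda=(1-\epsilon)\sqrt{LG}/N$ and $\mathbb E[G'-G]=(1-\epsilon)g$. ■

The foes may recognize some probes by comparing their messages, and may behave well when they do. Proposition 2 covers such strategies, since it uses only the two endpoint values of $\chi$.

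**Theorem 3** *Tracing exposes a friend with probability at most $T^{-3}$. For every stopping time $\tau\le N$,*

$$\mathbb E\Big(\sum_{t\le\tau}\big[v_t-u_t(a_t)\big]\Big)_+\le15\,(fN)^{2/3}L^{1/3}. \tag{7}$$

*In particular, with $N=T$, tracing is sound and has price $15(fT)^{2/3}L^{1/3}$.*

**Proof:** By Proposition 2, a friend's suspicion is multiplied in each step by a positive factor of conditional mean at most $e^{L/(2N)}$. The maximal inequality for nonnegative supermartingales shows that it reaches $e^{2L}$ with probability at most $e^{-3L/2}=(nT)^{-3}$. Friends never disobey, so a union bound proves the first statement. Soundness follows from Equation 2.

If $f=0$, every plan maximizes the table, the deficit stays at zero, and there is no shortfall. Assume $f\ge1$. The idea is that a growing deficit forces the foes' suspicions up, and these cannot rise far.

Just before its last update, $W_i$ is below $e^{2L}$. Since $1+z+z^2/2\le3/2+z^2$, at all times

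$$W_i\le e^{2L}\Big(\tfrac32+\sum_{t\le N}z_{i,t}^2\Big).$$

The sum has mean at most $L$. By Jensen's inequality, the value of $W_i$ at time $\tau$ satisfies

$$\mathbb E\log W_i\le2L+\log(3/2+L)\le3L.$$

In the other direction, $(1+z+z^2/2)(1-z+z^2/2)\ge1$ implies

$$\log(1+z+z^2/2)\ge-\log(1-z+z^2/2)\ge z-z^2/2.$$

Let $G_t$ be the deficit after step $t$. Summing over the foes and over $t\le\tau$, and applying Proposition 2,

$$3fL\ \ge\ \frac{\sqrt L}{\pi N}\ \mathbb E\sum_{t\le\tau}\sqrt{(G_{t-1})_+}\,(G_t-G_{t-1})-\frac{fL}2 .$$

The expected sum on the right is therefore at most $11fN\sqrt L$.

For all real $g$ and $d$,

$$(g+d)_+^{3/2}\le g_+^{3/2}+\tfrac32\sqrt{g_+}\,d+|d|^{3/2}.$$

This follows by integrating $\big|\sqrt{(g+s)_+}-\sqrt{g_+}\big|\le\sqrt{|s|}$. Telescoping gives

$$\mathbb E(G_\tau)_+^{3/2}\le16.5\,fN\sqrt L+N\le17.5\,fN\sqrt L,$$

and Jensen's inequality gives

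$$\mathbb E(G_\tau)_+\le7(fN)^{2/3}L^{1/3}. \tag{8}$$

Equation 8 holds in particular at each fixed time. It therefore also bounds the expected number of probes, which is $\sum_{t\le N}\mathbb E(G_{t-1})_+/N$.

In an ordinary step in which all unexposed players obey, the shortfall equals the change in $G$. In any other step, it exceeds that change by at most 1. Each step with disobedience by an unexposed player exposes a new foe, so there are at most $\min\{f,N\}\le(fN)^{2/3}$ such steps. The total shortfall up to $\tau$ is thus at most $(G_\tau)_+$, plus the number of probes, plus $(fN)^{2/3}$. Equation 7 follows. ■

The procedure need not find every foe. A foe that does no harm may stay unexposed forever.

### 3.2 Learning the Game

Any procedure can replace the minimax calculation in FFQ. The learning rule below uses the optimistic updates of Jin et al. (2018), and its analysis follows the discounted version of Wei et al. (2020). Let

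$$H=\Big\lceil\frac1{1-\gamma}\Big\rceil,\qquad\iota=\log(2MT^2),\qquad\alpha_k=\frac{H+1}{H+k},\qquad c_k=2\sqrt{H^3\iota/k}.$$

Initialize $Q[\xi]=H$ for each entry $\xi$ and $V[s]=H$ for each state $s$. In step $t$, show the procedure the table

$$u_t(a)=\min\{Q[\phi(s_t,a)],H\}/H,$$

and set $V[s_t]:=\min\{V[s_t],Hv_t\}$. If the step turns out to be the $k$th visit to the entry $\xi_t=\phi(s_t,a_t)$, update

$$Q[\xi_t]:=(1-\alpha_k)Q[\xi_t]+\alpha_k\big(r_t+\gamma V[s_{t+1}]+c_k\big). \tag{9}$$

*Tracing Q-learning* is this rule with the procedure of Section 3.1. The Q table is not reset when a foe is exposed.

**Theorem 4** *With a sound procedure of price $B$, in every Markov game,*

$$\mathrm{Reg}(T)\le HB+12\sqrt{H^3MT\iota}+(M+|S|+10)H.$$

*Thus tracing Q-learning, which is told neither the rewards, the transitions, the labels, nor the number of foes, has regret*

$$\tilde O\Big(H(fT)^{2/3}+\sqrt{H^3MT}+H(M+|S|)\Big).$$

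**Proof:** Let $\alpha_k^j=\alpha_j\prod_{l=j+1}^k(1-\alpha_l)$. For $k\ge1$, these weights sum to 1 over $1\le j\le k$. Lemma 4.1 of Jin et al. (2018) states that

$$\frac1{\sqrt k}\le\sum_{j\le k}\frac{\alpha_k^j}{\sqrt j}\le\frac2{\sqrt k},\qquad\sum_{j\le k}(\alpha_k^j)^2\le\frac{2H}k,\qquad\sum_{k\ge j}\alpha_k^j=1+\frac1H. \tag{10}$$

The function $Q^*$ is constant on each entry. The errors $\zeta_t=r_t+\gamma V^*(s_{t+1})-Q^*(\xi_t)$ are martingale differences bounded by $H$. Let $t_1,t_2,\dots$ be the visits to an entry. By Azuma's inequality and a union bound, with probability at least $1-1/T$, every entry and every visit count $k$ satisfy $|\sum_{j\le k}\alpha_k^j\zeta_{t_j}|\le c_k$. Call a run *good* if this holds and $v_t\ge\mathsf{Val}_F(u_t)$ for all $t$. A run is good with probability at least $1-4/T$.

Let $Q_t$ be the Q table at the start of step $t$, and $V_t$ the V table after the claim in step $t$. Put $\eta_t=V_t[s_{t+1}]-V^*(s_{t+1})$. In a good run, unrolling Equation 9 for an entry with $k\ge1$ earlier visits gives

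$$0\le Q_t[\xi]-Q^*(\xi)-\gamma\sum_{j\le k}\alpha_k^j\eta_{t_j}\le3c_k. \tag{11}$$

By induction, $Q_t\ge Q^*$ and $V_t\ge V^*$. Indeed, if all earlier $\eta$'s are nonnegative, Equation 11 gives $Q_t\ge Q^*$. Then $Hv_t\ge\mathsf{Val}_F(Q^*(s_t,\cdot))=V^*(s_t)$, so $V_t\ge V^*$ and $\eta_t\ge0$.

Now sum Equation 11 along the trajectory. First visits contribute at most $MH$. The terms $3c_k$ contribute at most $12\sqrt{H^3MT\iota}$. By Equation 10, each $\eta_t$ receives total weight at most $\gamma(1+1/H)\le1$. Hence

$$\sum_t\big(Q_t[\xi_t]-Q^*(\xi_t)\big)\le MH+12\sqrt{H^3MT\iota}+\sum_t\eta_t.$$

Each $V[s]$ decreases by at most $H$ in total, so

$$\sum_t\eta_t\le\sum_t\big(V_t[s_t]-V^*(s_t)\big)+(|S|+1)H.$$

Also, $V_t[s_t]-Q_t[\xi_t]\le H(v_t-u_t(a_t))$ by construction. Combining these three facts,

$$\sum_t\big(V^*(s_t)-Q^*(\xi_t)\big)-H\sum_t\big(v_t-u_t(a_t)\big)\le12\sqrt{H^3MT\iota}+(M+|S|+1)H.$$

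The left side is at most $2HT$ in any run, so runs that are not good add at most $8H$ to its mean. Finally, $Q^*(\xi_t)$ is the conditional mean of $r_t+\gamma V^*(s_{t+1})$. The mean of the first sum on the left therefore differs from $\mathrm{Reg}(T)$ by at most $H$. ■

The same proof applies with $\mathsf{Ind}$ in place of $\mathsf{Val}$, both in Equation 3 and in the definition of soundness.

### 3.3 Doing without a Leader

So far, the friends have known one label, that of player 1. This section removes that assumption. Claims are now public, so every friend can maintain the same Q table.

Suppose the players can make public announcements and know an upper bound $f\ge1$ on the number of foes. Fix a *committee* of $k\le T$ players. Put $N=\lceil T/k\rceil$ and $B_0=15(fN)^{2/3}L^{1/3}$.

Each member runs its own copy of tracing, with itself as the learner. In each step, all members announce their claims. The highest claim is adopted, with ties broken by index, and the friends follow that member's messages. Only that member's copy advances.

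A copy *fails* when its total shortfall exceeds $4B_0$. It *finishes* if it runs $N$ steps without failing. In either case, the member starts a fresh copy. A member is removed when its failures outnumber its finishes by $\lceil L\rceil$. If no member remains, the claim is 0.

**Theorem 5** *If the committee contains a friend with probability at least $1-1/T$, this procedure is sound and has price $O(k^{1/3}(fT)^{2/3}L^{4/3})$.*

**Proof:** Fix a friend on the committee. Whether it leads a step is decided before it flips that step's coins, so Theorem 3 applies to each of its copies. By Equation 7 and Markov's inequality, each copy fails with probability at most $1/4$, given the history at its start.

Count a copy cut off at time $T$ as a finish for the moment. Then $3^{\text{failures}-\text{finishes}}$ is a supermartingale over this member's copies. The member is therefore removed with probability at most $3^{-L}\le1/T$. Its copies expose a friend with total probability at most $T\cdot T^{-3}$. Outside these events, its claim is always at least $\mathsf{Val}_F(u_t)$, and so is the adopted claim.

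Over the whole committee, at most $T/N\le k$ copies finish, at most $k+k\lceil L\rceil$ fail, and at most $k$ are cut off. Each has shortfall at most $4B_0+1$, whoever runs it. Since $N\le2T/k$, the price follows. ■

Any $f+1$ players form a suitable committee. This gives price $\tilde O(fT^{2/3})$ even if almost everyone is a foe. If at most half the players are foes, a public lottery of $\lceil\log_2T\rceil$ members suffices, and the price is again $\tilde O((fT)^{2/3})$.

For the value $\mathsf{Ind}_F$, there is no need for a leader, messages, or a bound on $f$. Every friend runs the following *auditing* procedure, which divides a likelihood ratio among the players as Alon et al. (2024) do to identify a deviator.

Start with $D=\emptyset$, $G=0$, and $W_i=1$ for all players. In each step, claim $v=\mathsf{Ind}_D(u)$ and select a maximizing product distribution $\mu$ by a fixed rule. Each unexposed friend draws its own action from $\mu_i$, and an exposed friend plays a fixed action.

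After observing $a$, consider each $i\notin D$. Let $w_i^-$ be the mean of $u$ when unexposed players $j\ge i$ are redrawn from $\mu$ and all other actions are held at $a$. Define $w_i^+$ in the same way with $j>i$. Update

$$W_i:=W_i\,\frac{1-\lambda w_i^+}{1-\lambda w_i^-},\qquad\lambda=\frac{G_+}{4T}. \tag{12}$$

Then add $v-u(a)$ to $G$ and expose every player with $W_i\ge e^L$.

**Theorem 6** *Auditing is sound for $\mathsf{Ind}_F$ and has price $5\sqrt{fTL}$.*

**Proof:** Condition on the history and on the foes' current actions. The unexposed friends act independently according to $\mu$. For such a friend $i$, the factor in Equation 12 has mean 1 over $a_i$ and does not depend on the actions of later unexposed friends. Its suspicion is thus a nonnegative martingale, and some friend is exposed with probability at most $ne^{-L}\le1/T$. Equation 2 gives soundness.

Averaging over the friends in reverse order shows that the product of their factors also has mean 1. Its logarithm therefore has nonpositive mean.

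The product of all the factors telescopes to $(1-\lambda u(a))/(1-\lambda w)$, where $w\ge v$ is the payoff of $\mu$ against the actions of $D$. Since $\lambda\le1/4$, its logarithm is at least $\lambda(v-u(a))-\lambda^2$. Each factor is at most $4/3$, so $\log W_i$ never exceeds $L+1/3$. It follows that, for every $t$,

$$\mathbb E\sum_{j\le t}\big[\lambda_j(G_j-G_{j-1})-\lambda_j^2\big]\le f(L+1/3).$$

Let $\Lambda=\max_t\mathbb E(G_t)_+^2$. Use $(g+d)_+^2\le g_+^2+2g_+d+d^2$ and the maximizing $t$ to obtain

$$\frac{\Lambda-T}{8T}-\frac{\Lambda}{16T}\le f(L+1/3).$$

For $f\ge1$, this gives $\Lambda\le20fTL$, and the expected total shortfall is $\mathbb EG_T\le\sqrt\Lambda$. For $f=0$, the shortfall is always zero. ■

## 4. Examples

This section uses two games to show that the rates in Theorems 3 and 6 cannot be improved beyond logarithmic factors. Each game has one state and is known to everyone, so all of the regret is due to the missing labels. Players not mentioned are friends whose actions have no effect. Bits take the values $\pm1$.

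The first example is the quorum game of Section 2. The lower bound allows any algorithm and any communication among the players, including cryptographic protocols. The spies run the friends' algorithm faithfully and report only the action they are about to play.

**Theorem 7** *There are absolute constants $c,C>0$ with the following property. For $f\ge2$ and $n\ge Cf$, there is a quorum game in which, for every algorithm and every $T$, some set of $f$ foes can force*

$$\mathrm{Reg}(T)\ge c\,\min\Big\{T,\ (fT)^{2/3}\log^{1/3}(n/f),\ (n/f)^{cf}\sqrt T\Big\}.$$

**Proof:** Let $k=f-1$, $m=\lfloor(n-2)/k\rfloor$, and $\ell=\log m$. Choose $C$ large enough that $\ell\ge134$ and $m\ge\sqrt{n/f}$. Besides the learner and the guesser, there are $k$ groups of $m$ voters. The spy $X_j$ in group $j$ is chosen uniformly and independently. The payoff is 1 if at most $k$ voters match the guesser and 0 otherwise, so $\mathsf{Val}_F\ge1/2$. Put

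$$\theta=m^{-k/16}\le\frac14,\qquad\Delta=\frac1{50}\min\Big\{1,\ \Big(\frac{k^2\ell}T\Big)^{1/3},\ \Big(\frac{\ell}{\theta T}\Big)^{1/2}\Big\}.$$

It suffices to show that the regret, averaged over $X=(X_1,\dots,X_k)$, is at least $\Delta T/8$.

*The foes' strategy.* All foes communicate exactly as friends would, and the spies also act as friends would. Let $\bar a$ be the average of the spies' current bits. The guesser plays a random bit with mean $\Delta\cdot\mathrm{clip}(2\bar a)$, where clip truncates to $[-1,1]$. Call this the *spy rule*. For comparison, the *majority rule* has mean $\Delta$ times the majority bit of all voters, with ties broken in a fixed way.

*Three kinds of step.* A step is *split* if each bit is played by more than $k$ voters. Otherwise, at most $k$ voters are in the minority. Such a step is a *hit* if the minority contains more than $k/4$ spies, and *quiet* if not. In a quiet step, the spy rule and the majority rule agree.

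Given the voters' actions, the expected loss relative to $1/2$ is $1/2$ in a split step, $\Delta/2$ in a quiet step, and at least $-\Delta/2$ in a hit. The sum of these losses is always at least $-\Delta T/2$. It is at least $\Delta T/2$ if there are more than $2\Delta T$ splits. It is at least $\Delta T/4$ if there are at most $\theta T$ hits.

Let $E$ be the remaining event, with at most $2\Delta T$ splits and more than $\theta T$ hits. If $\Pr(E)\le1/6$, the regret is at least

$$\frac56\cdot\frac{\Delta T}4-\frac16\cdot\frac{\Delta T}2=\frac{\Delta T}8 .$$

*Little is learned about the spies.* Consider a modified process, used only for the analysis. Its guesser follows the spy rule in the first $\lfloor2\Delta T\rfloor$ splits and the first $\lfloor\theta T\rfloor$ hits, and the majority rule in all other steps. The original and modified processes can be coupled to agree through the voters' actions in the first step that exceeds either allowance. Hence $\Pr(E)$ is at most the probability $q$ of more than $\theta T$ hits in the modified process.

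Let $Z$ consist of all coins used by the algorithm, including the copies run by foes, together with the $T$ guesses in the modified process. It determines every voter's actions without reference to $X$. Because the $X_j$ are independent, mutual information satisfies

$$I(X;Z)=\sum_jI(X_j;Z\mid X_{<j})\le\sum_jI(X_j;Z\mid X_{-j}).$$

This leave-one-out bound is familiar from adaptive data analysis (Feldman & Steinke, 2018).

The $j$th term is at most the average Kullback–Leibler divergence from the modified process to any reference process that does not depend on $X_j$. As the reference, use the spy rule with spy $j$'s bit replaced by $+1$ in the first $\lfloor2\Delta T\rfloor$ splits, and the majority rule in all other steps. The two guessers' means differ by at most $4\Delta/k$ in those splits, by at most $2\Delta$ in the first $\lfloor\theta T\rfloor$ hits, and not at all elsewhere.

For bits with means $\nu$ and $\nu'$, the divergence is at most

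$$\frac{(\nu-\nu')^2}{1-\nu'^2}, \tag{13}$$

which here is at most $2(\nu-\nu')^2$. The chain rule for divergence and the choice of $\Delta$ give

$$I(X;Z)\le k\Big(2\Delta T\cdot\frac{32\Delta^2}{k^2}+\theta T\cdot8\Delta^2\Big)\le\Big(\frac{64}{50^3}+\frac8{50^2}\Big)k\ell\le0.004\,k\ell .$$

*Hits require information.* Suppose instead that $X$ is drawn independently of $Z$. In a step that is not split, the number $Y$ of spies in the minority is then, given $Z$, a sum of independent indicators with total mean at most $k/m$. Therefore

$$\Pr(Y>k/4)\le m^{-k/4}\,\mathbb Em^Y\le m^{-k/4}e^k\le\theta^2 .$$

By Markov's inequality, more than $\theta T$ hits occur with probability at most $\theta$. Applying the data-processing inequality to this event gives $I(X;Z)\ge q\log(1/\theta)-\log2$. Thus

$$q\le\frac{16\,(0.004\,k\ell+\log2)}{k\ell}\le\frac16 .$$

This completes the proof. ■

Proposition 1, Theorem 3, and Theorem 7 together establish the rate stated in the introduction. When the middle term is the smallest, $f\le n^{0.99}$, and $T$ is polynomial in $n$, the upper and lower bounds agree up to a constant factor.

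The second example is the *delegate game*. It has a learner, a guesser, and $k=f-1$ pairs of players. Each paired player chooses a bit, and the learner chooses one delegate from each pair. The guesser chooses a pair and guesses the bit of each of its members. The payoff is 1 if the guess for that pair's delegate is wrong. The foes are the guesser and one spy in each pair. Friendly delegates can flip fair coins, so $\mathsf{Ind}_F\ge1/2$.

**Theorem 8** *Let $f\ge2$, $n\ge2f$, and $T\ge f$. For every algorithm in which friends act independently given the history, some set of $f$ foes forces regret at least $\sqrt{(f-1)T}/72$ against $\mathsf{Ind}_F$ in the delegate game.*

**Proof:** Choose the spies uniformly and independently, and let them run the friends' algorithm. Put $\Delta=\frac19\sqrt{k/T}$. The guesser cycles through the pairs. Let $\nu_i$ be the mean of player $i$'s bit $a_i$ given the history. The two guesses $y_i$ are drawn independently, with mean $\nu_i/2$ for the friend and $\nu_i/2+\Delta(a_i-\nu_i)$ for the spy. All of these means lie in $[-3/4,3/4]$.

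With delegate $i$, the expected loss relative to $1/2$ is $\mathbb E[a_iy_i]/2$. For the friend, this is $\nu_i^2/4\ge0$. For the spy, it is $\nu_i^2/4+\Delta(1-\nu_i^2)/2\ge\Delta/2$.

Exchanging the roles within one pair changes the guesser's rule in at most $2T/k$ steps. By Equation 13, each contributes divergence at most $19\Delta^2$. The total is below $1/2$, so Pinsker's inequality bounds the total variation distance by $1/2$. In every step, the relevant delegate is therefore the spy with probability at least $1/4$. The regret is at least $\Delta T/8$. ■

## 5. Discussion

The cost of not being told the labels depends on how a foe can hide.

**foe that disobeys:** If the optimal plans are deterministic, a hidden foe can cause a shortfall only by deviating openly. Tracing never probes, and its total shortfall is at most $f$. With just one other player, it reduces to using Friend-Q's backup until the first betrayal and Foe-Q's afterward.

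**foe that fakes its coins:** If friends randomize independently, a foe can bias or share its own random choices. Ordinary play supplies the evidence against it, and the cost is $\tilde\Theta(\sqrt{fT})$.

**foe that leaks a shared secret:** If friends correlate their actions, many players may hold the same information, and ordinary play need not reveal who leaked it. Evidence has to be bought with decoys. The cost rises to $\tilde\Theta((fT)^{2/3})$ until $T$ is exponential in $f$.

**foe whose actions are unobserved:** This case lies outside the model, and no polynomial bound is possible in it. Let the learner exclude $f$ players, and pay 1 only if all the others cooperate. Foes communicate like friends but always defect. If only the payoff is seen, each failure rules out just one of $K=\binom{n-1}{f}$ equally likely foe sets. Step $t$ then fails with probability at least $1-t/K$, and the regret is at least $\frac12\min\{T,K-1\}$.

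Theorem 4 also shows when the labels are the main obstacle. If every player has at least two actions and the game has no structure, then $M\ge2^n$. Guessing among all $2^n$ labelings then adds no more than the cost of learning the game, up to logarithms. In compactly described games, $M$ is far smaller than the number of labelings, and tracing is what keeps the regret polynomial. The quorum game has $M=2$.

## 6. Conclusions

The guarantee of $n$-player friend-or-foe Q-learning can be achieved without its labels. In any finite Markov game, tracing Q-learning earns on average at least the value of the true division into friends and foes, in the limit of long play. For a fixed discount factor, the added regret is $\tilde O((fT)^{2/3})$, which is optimal up to a logarithmic factor until $T$ is exponential in $f$. Polynomial bounds remain possible when no player at all is known to be a friend.

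Some gaps remain. The constants in the exponent of $(n/f)^{\Theta(f)}$ do not match, and the dependence on the discount factor has not been optimized. It is open whether the extra factor $f^{1/3}$ is necessary when there is no leader and most players are foes. Finally, as in FFQ itself, friends are assumed to share a payoff and to follow the algorithm. Agents whose interests only partly agree must also negotiate what the team should aim for, and this paper does not address that problem.
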